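# Limits of estimating out-of-sample prediction error after model search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian (2020) estimates prediction error after model search by randomizing the response, extends the method to out-of-sample error when $p<n$, and asks what is possible in high dimensions. We study this question in the linear model with independent standard Gaussian features and Gaussian noise of known variance. Accuracy is measured relative to the sum of the prediction error and the variance of the response. We show that the realized out-of-sample error of every select-and-refit procedure can be estimated consistently, uniformly in the coefficients, if and only if $\limsup p/n\le 1$. For $p\ge\gamma n$ with $\gamma>1$, we construct a rule selecting a small multiple of $n$ variables for which every estimator, at some coefficient vector, misses by a fixed fraction with probability at least $1/8$. The construction uses a multiscale prior related to Nikodym sets. Its signal-to-noise ratio is finite but very large, and we do not bound it explicitly. A very large ratio is unavoidable: if its logarithm is $o(\sqrt n)$, we give a consistent estimator for every rule and every $p$.

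## 1. Introduction

We work with the linear model
$$
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1.1}
$$
where $\sigma>0$ is known. Unless stated otherwise, $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries, and we also observe an independent copy $X_{new}$. A selection rule picks a set of variables $\hat M=\hat M(X,y)$. The fit $\hat\beta$ is the least squares solution on those variables, padded with zeros. Our target is its realized out-of-sample error
$$
\mathrm{err}=\sigma^2+\tfrac1n\|X_{new}(\hat\beta-\beta)\|^2 . \tag{1.2}
$$
Averaging over $\epsilon$, with $X$ and $X_{new}$ fixed, gives the quantity $\mathrm{Err}_{out}/n$ of Tian (2020, Section 4.3). That paper treats it when $X$ has rank $p$ and leaves the case $p>n$ open.

An estimator $T$ may use $X,y,X_{new},\sigma$, auxiliary randomness and complete knowledge of the rule, with no limit on computation. Let $s^2=\sigma^2+\|\beta\|^2$. We call $T$ *uniformly consistent* on a set of coefficients if, with the supremum taken over that set,
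$$
\sup_\beta\ \mathbb P_\beta\big(|T-\mathrm{err}|>\delta\,(s^2+\mathrm{err})\big)\to0\quad\text{for every }\delta>0. \tag{1.3}
$$

Earlier work falls into three groups.

- **Randomization methods** handle discontinuous rules. They include Tian's estimator and its developments by Oliveira, Lei and Tibshirani (2021) and Liu, Panigrahi and Soloff (2024). Their main target is in-sample error.
- **Methods for random designs** reach out-of-sample error by restricting the rule. Leeb (2009) limits the number of candidate models, and Bellec (2023) treats convex penalized estimators.
- **Impossibility results** are closest to this work. Elder (2016) and Gastpar, Nachum, Shafer and Weinberger (2023) use linear functions over finite fields, where a few very different hypotheses can fit the sample exactly. Our lower bound rests on the same kind of ambiguity. Cai and Guo (2018) bound the accuracy of loss estimation in sparse regression, at the scale of the sparse estimation rate. Luo and Barber (2024) study black-box tests of an algorithm's average risk, and Talwar (2026) studies evaluation without access to the training process.

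To our knowledge, none of these decides whether (1.3) is achievable in model (1.1) for an arbitrary known rule. We prove the following.

1. If $p\ge\gamma n$ with $\gamma>1$, some selection rule admits no estimator that is uniformly consistent on $\mathbb R^p$. This holds for both $\mathrm{err}$ and $\mathrm{Err}_{out}/n$ (Theorem 3.1).
2. If general fits are allowed, then for every $p>n$ and every design distribution of rank $n$, the population error cannot be estimated uniformly to within any prescribed factor (Theorem 3.3).
3. For every rule and every $p$, there is an estimator of $\mathrm{err}$ that is uniformly consistent on $\|\beta\|\le S_n\sigma$, provided $\log(1+S_n)=o(\sqrt n)$ (Theorem 4.1).
4. Uniform consistency on $\mathbb R^p$ is achievable for all selection rules exactly when $\limsup p/n\le1$ (Corollary 4.2).

Thus the low-dimensional restriction cannot be removed without restricting the search or the signal. Our rules are built for the purpose. They violate the model size condition of Tian (2020, Assumption 3.2), so they do not conflict with the theorems there.

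### 1.1. Organization

Section 2 constructs a prior under which $\beta$ can often be decoded, although the data could equally have come from a Gaussian prior. Section 3 derives the lower bounds. Section 4 shows that the large signal, the high dimension and the large models in Theorem 3.1 are all needed. Section 5 lists open questions, and Section 6 proves the lemmas.

## 2. Method of construction

In this section $p>n$, and $X$ is any random matrix of rank $n$. Let $\phi$ be the density of $N(0,I_p/p)$. Under the reference law $\mathbb P_0$, we draw $\beta\sim\phi$ independently of $X$ and observe $y=X\beta$ without noise.

For a $d\times m$ matrix $A$ of rank $d<m$, with pseudoinverse $A^+$, and an integrable $f\ge0$ on $\mathbb R^m$, put
$$
f_A(y)=\det(AA^T)^{-1/2}\int_{\ker A}f(A^+y+w)\,dw .
$$
This is the density of the image of $f$ under $A$. In particular, $\phi_X$ is the density of $y$ given $X$ under $\mathbb P_0$.

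The idea is to thin $\phi$ until only a few coefficient vectors are compatible with the data. With an ordinary random codebook, the expected number of compatible vectors is proportional to $\phi_X(y)$. For a Gaussian design, $\log\phi_X(y)$ fluctuates on the scale $\sqrt n$, so no codebook size suits most data sets. We therefore build a single prior whose effective size adjusts to the direction from which it is projected.

### 2.1. Randomized priors

For $t,v\ge0$, let $F(t,v)$ be the law on $[0,\infty)$ with Laplace transform
$$
\lambda\mapsto\exp\Big(-\frac{t\lambda}{1+v\lambda}\Big).
$$
For $v=0$ it is the point mass at $t$. For $v>0$ it is the law of a sum of $\mathrm{Poisson}(t/v)$ many independent exponential variables of mean $v$.

Given a random matrix $A$ of full row rank, let $\mathcal V(A)$ be the closure, under convergence in probability, of the positive linear combinations of
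$$
\det(A\Sigma A^T)^{-1/2},\qquad \Sigma\succ0\text{ nonrandom}.
$$
By a *Gaussian mixture* we mean a finite, possibly empty, sum of positive multiples of nondegenerate Gaussian densities.

**Lemma 2.1.** *Let $(A,Y)$ be a random pair and let $v\in\mathcal V(A)$. Let $f\ge0$ be integrable, with $f_A$ almost surely bounded and continuous at $Y$. Then there are random Gaussian mixtures $g^{(\ell)}$, independent of $(A,Y)$, such that $\mathbb E g^{(\ell)}\to f$ in $L^1$ and the conditional law of $g^{(\ell)}_A(Y)$ given $(A,Y)$ converges weakly, in probability, to $F(f_A(Y),v)$.*

The proof resamples $f$ at many separated scales. The mass above a point then evolves as a critical branching process, and $F$ is the limit law of Feller (1951). Projections of random Cantor sets were studied in a related spirit by Peres and Solomyak (2002).

To cancel the fluctuations of $\phi_X(y)$ we need one particular $v$.

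**Lemma 2.2.** *For every $b\in\mathbb R^p$, the random variable $\phi_X(Xb)$ belongs to $\mathcal V(X)$.*

The proof uses Lemma 2.1 a second time, in a dual space. It is inspired by the sets with prescribed projections of Davies (1952) and Falconer (1986). Those results concern the sets onto which one projects, whereas we need control of densities. Both lemmas are proved in Section 6.

### 2.2. Decoding that cannot be verified

Let $\{B_a\}$ be a finite Borel partition of $\mathbb R^p$ into sets with null boundaries. Write $a(\beta)$ for the index of the set containing $\beta$.

**Theorem 2.3.** *There are random Gaussian mixtures $g^a$, independent of $(X,y)\sim\mathbb P_0$, such that*
$$
\sum_a\big\|\mathbb Eg^a-\phi\,1_{B_a}\big\|_1\le0.001,\qquad
\mathbb P\Big(\max_a g^a_X(y)>\phi_X(y)\Big)\ge0.3 .
$$

*Proof.* Take finitely many disjoint cubes of diameter at most $\tau$ and total $\phi$-mass at least $1-\tau$. Their nonempty intersections with the $B_a$ are our cells $C_c$. Choose $b_c\in C_c$, and set
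$$
f^c=\phi1_{C_c},\qquad v_c=\phi_X(Xb_c).
$$

Each $f^c_X$ is bounded. By Fubini's theorem, the fiber $\{b:Xb=y\}$ almost surely meets $\partial C_c$ in a null subset of the fiber. In that case $f^c_X$ is continuous at $y$, by dominated convergence. By Lemma 2.2, we may therefore apply Lemma 2.1 to each pair $(f^c,v_c)$, independently over $c$.

In the limit, the projected densities at $y$ are conditionally independent variables $Z_c\sim F(f^c_X(y),v_c)$. Among all their exponential summands, the number exceeding $\phi_X(y)$ is Poisson with mean
$$
\Lambda=\sum_c\frac{f^c_X(y)}{v_c}\,e^{-\phi_X(y)/v_c}=\mathbb E_0\big[\varrho e^{-\varrho}\mid X,y\big].
$$
Here $\varrho=\phi_X(X\beta)/\phi_X(Xb_c)$ if $\beta\in C_c$, and $\varrho=0$ if $\beta$ lies in no cell. The second equality uses $f^c_X(y)/\phi_X(y)=\mathbb P_0(\beta\in C_c\mid X,y)$.

As $\tau\to0$, we have $\varrho\to1$ in probability, so $\Lambda\to1/e$ in $L^1$. Since $1-e^{-1/e}>0.307$, we can fix $\tau<0.001$ with
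$$
\mathbb P\big(\max_cZ_c>\phi_X(y)\big)>0.305 .
$$
By the portmanteau theorem, the corresponding probability for the approximating mixtures exceeds $0.3$ when $\ell$ is large. Let $g^a$ be the sum of the mixtures of the cells inside $B_a$. For large $\ell$ both claims hold. $\square$

Let $W$ consist of $X$ and any further variables independent of $(\beta,\epsilon)$, such as $X_{new}$ and a uniform seed for the estimator. With noise present, put
$$
\beta'=\beta+X^+\epsilon ,\qquad\text{so that } y=X\beta'.
$$
For an event $G$ defined in terms of $(\beta,W)$, let $G'$ be the same event evaluated at $(\beta',W)$.

**Corollary 2.4.** *Let $G_a$ be events in $(\beta,W)$ with $\mathbb P_0(G_{a(\beta)})\ge0.99$. There are a decoder $\hat a(X,y)$, a prior density $\pi$ and $\sigma_0>0$ with the following property. If $\beta\sim\pi$ and $\sigma\le\sigma_0$ in (1.1), then*
$$
\mathbb P(D\cap H')+\mathbb P(D^c\cap G'_{\hat a})\ge0.13
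$$
*for every event $D$ in $(y,W)$ and every event $H$ in $(\beta,W)$ with $\mathbb P_0(H)\ge0.99$.*

In our applications, $G_{\hat a}$ says that the fit is good, $H$ says that it is poor, and $D$ says that the estimator reports a good fit.

*Proof.* For a realization of the mixtures in Theorem 2.3, define
$$
O=\Big\{\max_ag^a_X(y)>\phi_X(y)\Big\},\qquad
\mu=\sum_a\int g^a,\qquad
\zeta=\sum_a\int g^a(b)\,\mathbb P(G_a^c\mid\beta=b)\,db .
$$
Averaging over realizations gives $\mathbb E[\mathbb P_0(O)-\zeta]\ge0.289$ and $\mathbb E[1+\mu]\le2.001$. Hence some realization satisfies
$$
\mathbb P_0(O)-\zeta\ge(1+\mu)/7 .
$$
Fix it. Let $\hat a$ maximize $g^a_X(y)$, with ties broken in a fixed order, and let $\pi=(\phi+\sum_ag^a)/(1+\mu)$.

First take $\sigma=0$. The component $\phi$ gives
$$
(1+\mu)\,\mathbb P(D\cap H)\ge\mathbb P_0(D)-0.01 .
$$
From the component $g^a$ we keep only the event $\hat a=a$, which gives
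$$
(1+\mu)\,\mathbb P(D^c\cap G_{\hat a})\ge\mathbb E\int1_{D^c}\max_ag^a_X(y)\,dy-\zeta\ge\mathbb P_0(D^c\cap O)-\zeta .
$$
The two probabilities therefore sum to at least $1/7-0.01>0.132$.

Translation is continuous in $L^1$, so the law of $(\beta',W)$ tends to that of $(\beta,W)$ in total variation as $\sigma\to0$. This convergence does not involve $D$ or $H$, and the claim follows. $\square$

## 3. Lower bounds for out-of-sample error

### 3.1. Least squares after model search

We return to the Gaussian design.

**Theorem 3.1.** *Fix $\gamma>1$ and a sufficiently small $\kappa>0$, depending on $\gamma$. For all large $n$ there is $S_n<\infty$ such that the following holds for every $p\ge\gamma n$ and $\sigma>0$. There is a selection rule with $|\hat M|\le\kappa n$ for which every estimator $T$ satisfies*
$$
\sup_{\|\beta\|\le S_n\sigma}\mathbb P_\beta\Big(|T-\mathrm{err}|>\frac{\kappa}{10}\,(s^2+\mathrm{err})\Big)\ge\frac18 .
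$$
*The same holds with $\mathrm{Err}_{out}/n$ in place of $\mathrm{err}$.*

The rule tries to decode the set $M(\beta)$ of the $K=\lfloor\kappa n\rfloor$ coordinates of $\beta$ that are largest in absolute value. The next lemma says that success yields information about the part of $\beta$ in $\ker X$. Let $P=X^+X$, and let $\bar\beta_M$ be the least squares fit on $M$.

**Lemma 3.2.** *Let $p=\lceil\gamma n\rceil$, and let $\kappa$ be sufficiently small. With $\mathbb P_0$-probability tending to one,*
$$
\|\bar\beta_{M(\beta)}\|\le2,\qquad \big\langle\bar\beta_{M(\beta)},(I-P)\beta\big\rangle\ge6\kappa .
$$

*Proof of Theorem 3.1.* We may take $p=\lceil\gamma n\rceil$, by giving any other columns zero coefficients and including them in $W$. It suffices to prove the bound over $\|\beta\|\le3$ at one small noise level $\sigma_1$. Rescaling $y$ and $\beta$ then gives the theorem with $S_n=3/\sigma_1$.

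For $|M|=K$, put $b_M=\bar\beta_M$ if $\|\bar\beta_M\|\le2$, and $b_M=0$ otherwise. In the noiseless model define
$$
L_M=\tfrac1n\|X_{new}(b_M-\beta)\|^2,\qquad r_M=1+\|b_M\|^2-2\langle b_M,X^+y\rangle .
$$
The quantity $r_M$ is observable. Under $\mathbb P_0$ we have $X^+y=P\beta$ and $\|\beta\|^2\to1$ in probability. Hence, uniformly over choices of $M$ as a function of $(X,\beta)$,
$$
L_M=\|b_M-\beta\|^2+o_P(1)=r_M-2\langle b_M,(I-P)\beta\rangle+o_P(1). \tag{3.1}
$$

Partition $\mathbb R^p$ according to $M(\beta)$, and let
$$
G_M=\{\|\beta\|\le2,\ \ L_M\le17,\ \ L_M\le r_M-10\kappa\}.
$$
Lemma 3.2 and (3.1) give $\mathbb P_0(G_{M(\beta)})\to1$. Corollary 2.4 therefore provides a decoder $\hat a$ and a prior $\pi$. Our rule selects the model $\hat a$ if $\|\bar\beta_{\hat a}\|\le2$, and the empty model otherwise. Its fit is $b_{\hat a}$.

Under $\mathbb P_0$, given $(X,y)$, the variable $\langle b_{\hat a},(I-P)\beta\rangle$ is centered Gaussian with variance at most $4/p$, whatever the decoder. By (3.1), the event
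$$
H=\{\|\beta\|\le2,\ \ L_{\hat a}\le17,\ \ L_{\hat a}\ge r_{\hat a}-2\kappa\}
$$
has $\mathbb P_0$-probability tending to one.

Fix a large $n$ and take $D=\{T\le r_{\hat a}-6\kappa\}$. Let $L'$ be $L_{\hat a}$ evaluated at $\beta'$. By Corollary 2.4, for small $\sigma$ the following hold together with probability at least $0.13$:
$$
|T-L'|\ge4\kappa,\qquad\|\beta'\|\le2,\qquad L'\le17 .
$$
As $\sigma\to0$, both $\beta'-\beta$ and $\mathrm{err}-L'$ tend to zero in probability, and neither involves $T$. So at some $\sigma_1>0$, with probability at least $1/8$ under the prior,
$$
|T-\mathrm{err}|>3\kappa,\qquad\|\beta\|\le3,\qquad s^2+\mathrm{err}\le30 .
$$
This proves the first claim.

For the second claim, the fit is a bounded measurable function of $(X,y)$, and $X\beta$ has a density given $X$. By continuity of translation, the fit at $X\beta+\epsilon$ converges in probability to the fit at $X\beta$ as $\sigma\to0$. By bounded convergence given $(\beta,W)$, the error $\mathrm{err}$ and its average over $\epsilon$ have the same limit in probability. The preceding paragraph thus applies to both. $\square$

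### 3.2. General fits and general designs

If $\hat\beta$ may be any measurable function of $(X,y)$, one extra variable is enough for a stronger failure. Write
$$
R=\sigma^2+\|\hat\beta-\beta\|^2
$$
for the population error at a new feature vector with identity second moment matrix.

**Theorem 3.3.** *Let $p>n\ge1$, and let $X$ have any distribution with rank $n$ almost surely. For every $C>1$ and $\sigma>0$, there is a fit $\hat\beta(X,y)$ such that every estimator satisfies*
$$
\sup_\beta\mathbb P_\beta\big(T\notin[R/C,\ CR]\big)\ge1/8 .
$$

*Proof.* Put $t=0.01/\sqrt p$, and choose $\tau\le t/2$ with $5C\tau^2<t^2/(4C)$. Partition $\mathbb R^p$ into finitely many cubes of diameter at most $\tau$, of total $\phi$-mass at least $0.99$, and the remainder. Choose a point $b_a$ in each part. Apply Corollary 2.4 with $G_a=\{\|b_a-\beta\|\le\tau\}$, and set $\hat\beta=b_{\hat a}$.

Under $\mathbb P_0$, given the data, the component of $\beta$ along a unit vector in $\ker X$ is $N(0,1/p)$. Hence $H=\{\|b_{\hat a}-\beta\|\ge t\}$ has probability at least $0.99$.

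Take $\sigma\le\min(\tau,\sigma_0)$ so small that $\|\beta'-\beta\|\le\tau$ with probability at least $0.995$. On that event, $G'_{\hat a}$ implies $R\le5\tau^2$, and $H'$ implies $R\ge t^2/4$. The choice $D=\{T\le5C\tau^2\}$ gives the bound at this noise level. Rescaling gives it at any other. $\square$

**Remark 3.4.** For nonrandom $X$, Theorem 3.3 only reflects a lack of identifiability. Its content is that no design distribution repairs the failure, including those that make $\beta$ identifiable. The condition $p>n$ is exact. If $X$ has rank $p$, then $\sigma^2+\|\hat\beta-X^+y\|^2$ is within a factor $2+2\|X^+\epsilon\|^2/\sigma^2$ of $R$, and the law of this factor depends on neither the fit nor $\beta$.

## 4. Further properties and matching upper bounds

The design is again Gaussian, and $\hat\beta$ is any measurable function of $(X,y)$.

### 4.1. Signals of moderate size

**Theorem 4.1.** *Suppose $\log(1+S_n)=o(\sqrt n)$. For any sequence of dimensions and fits, there is an estimator of $\mathrm{err}$ that is uniformly consistent on $\|\beta\|\le S_n\sigma$.*

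We apply Tian's randomization to $X^Ty/\|y\|$. Write
$$
\rho=\|y\|,\qquad e=y/\rho,\qquad z=X^Te,\qquad X_\perp=(I-ee^T)X .
$$
Let $u(\tilde z,\tilde\rho)$ be the unit vector in the direction of the fit on the data $(X_\perp+e\tilde z^T,\ \tilde\rho e)$, or $0$ if that fit vanishes. The actual fit has direction $u(z,\rho)$.

After $z$ is perturbed, we do not know the matching value of $\rho$, so we try many values. We combine the results by perceptron updates. This follows the use of mistake bounds for answering adaptive queries (Hardt and Rothblum, 2010; Dwork et al., 2015).

Fix $\eta\in(0,1)$, and set $\nu=\sqrt{n-1}$, $J=\lceil\eta^{-3}\rceil$ and
$$
\mathcal I=\Big[\tfrac23\sigma\sqrt n,\ 2\sigma\sqrt{n(1+S_n^2)}\Big],\qquad
N=\lceil n|\mathcal I|/\sigma\rceil,\qquad
\alpha=n^{-3/4}\sqrt{\log N}.
$$
Since $\log N=o(\sqrt n)$,
$$
\alpha\sqrt n\to0,\qquad \alpha n/\log N\to\infty. \tag{4.1}
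$$

**Algorithm 1.**

1. Put $z_0=z$. For $j=1,\dots,J$, draw independent $\omega_j\sim N(0,I_p)$ and set
$$
z_j=\sqrt{1-\alpha}\,z_{j-1}+\sqrt\alpha\,\omega_j,\qquad z_j^-=\nu^{-1}\Big(z_{j-1}-\sqrt{(1-\alpha)/\alpha}\;\omega_j\Big).
$$
2. Draw $L$ uniformly from $\{0,\dots,J-1\}$, and put $\hat\theta=0$.
3. For $j=L,L-1,\dots,1$, draw $N$ independent uniform points $\rho_{ji}\in\mathcal I$ and compute $u_{ji}=u(z_j,\rho_{ji})$. If $|\langle u_{ji},z_j^--\hat\theta\rangle|>2\eta$ for some $i$, take the first such $i$ and add $\pm\eta u_{ji}$ to $\hat\theta$, using the sign of that inner product.
4. With $\hat s^2=\|y\|^2/n$, return $T=\hat s^2+\|\hat\beta\|^2-2\hat s\langle\hat\beta,\hat\theta\rangle$.

*Proof of Theorem 4.1.* Put $\theta=\beta/s$ and $r=\rho/s$. Then $r\sim\chi_n$ and $z\mid r\sim N(r\theta,I-\theta\theta^T)$. The pair $(e,X_\perp)$ is independent of $(z,\rho)$, and we condition on it. All $o(1)$ terms below are uniform in $p$, $\beta$ and the fit.

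*Reduction to a Gaussian mean.* The $\chi_n$ density has its mode at $\nu$, where its value tends to $1/\sqrt\pi$. Its logarithm has second derivative at most $-1$. For large $n$ it is therefore at most twice the $N(\nu,1)$ density. Mixing over $r$ shows that the law of $z$ is at most twice $N(\nu\theta,I)$. We first analyze the algorithm with $z_0\sim N(\nu\theta,I)$.

*Few updates.* Consider a run through all rounds $J,\dots,1$. A covariance calculation shows that $z_j^-$ is independent of $z_j$, with law
$$
N\big((1-\alpha)^{(j-1)/2}\theta,\ I/(\alpha\nu^2)\big).
$$
By (4.1) and a union bound, with probability $1-o(1)$,
$$
|\langle u_{ji},z_j^--\theta\rangle|\le\eta\quad\text{for all }j,i. \tag{4.2}
$$
On this event each update lowers $\|\hat\theta-\theta\|^2$ by at least $\eta^2$. Since $\|\theta\|\le1$, there are at most $\eta^{-2}$ updates.

Call a pair $(\tilde z,\vartheta)$ *bad* if the set
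$$
\{\tilde\rho\in\mathcal I:\ |\langle u(\tilde z,\tilde\rho),\vartheta-\theta\rangle|>3\eta\}
$$
has Lebesgue measure greater than $\sigma/\sqrt n$. Let $\hat\theta_j$ be the state at the start of round $j$. If $(z_j,\hat\theta_j)$ is bad, some $\rho_{ji}$ falls in this set with probability at least $1-\exp(-\sqrt n)$, and (4.2) then forces an update. Hence
$$
\sum_{j=1}^J\mathbb P\big((z_j,\hat\theta_j)\text{ is bad}\big)\le\eta^{-2}+o(1).
$$

*Shifting the run.* The laws of $z_j$ and $z_0$ differ in total variation by at most $J\alpha\nu=o(1)$. The state $\hat\theta_j$ is generated from $z_j$ by the same randomized procedure that generates the output from $z_0$ when $L=J-j$. Averaging over $L$, the pair $(z_0,\hat\theta)$ is bad with probability at most $\eta+o(1)$. Under the true law of $z$, this probability is at most $2\eta+o(1)$.

*The observed value of $\rho$.* Given $z$, the output $\hat\theta$ is independent of $\rho$. The conditional density $q$ of $\rho$ is proportional to $\rho^{n-1}\exp(-\rho^2/2\sigma^2+c\rho)$ for some $c$. Thus $(\log q)''\ge-5/\sigma^2$ on $[\sigma\sqrt n/2,\infty)$. For $x\in\mathcal I$ and large $n$, it follows that
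$$
1\ge\int_0^\sigma\{q(x+h)+q(x-h)\}\,dh\ge2\sigma \exp(-5/2)\,q(x),
$$
so $q\le7/\sigma$ on $\mathcal I$. Also $\rho\in\mathcal I$ with probability $1-o(1)$. Consequently
$$
\mathbb P\big(|\langle u(z,\rho),\hat\theta-\theta\rangle|>3\eta\big)\le2\eta+7/\sqrt n+o(1).
$$

*Conclusion.* We have
$$
R=s^2+\|\hat\beta\|^2-2s\langle\hat\beta,\theta\rangle,\qquad 2s\|\hat\beta\|\le3(s^2+R).
$$
Moreover $\hat s/s\to1$ and $\mathrm{err}/R\to1$ in probability. Therefore $|T-\mathrm{err}|\le10\eta(s^2+\mathrm{err})$ with probability at least $1-2\eta-o(1)$. Letting $\eta\to0$ slowly completes the proof. $\square$

### 4.2. The threshold in the dimension

**Corollary 4.2.** *Every sequence of selection rules admits an estimator of $\mathrm{err}$ that is uniformly consistent on $\mathbb R^p$ if and only if $\limsup p/n\le1$.*

*Proof.* Necessity is Theorem 3.1, applied along a subsequence.

For sufficiency, let $\tilde\beta$ be the minimum-norm least squares estimator computed from $n'$ rows. Take $n'=n$, except that $n'=n-3$ if $|n-p|\le1$. Rotation invariance and the mean of the inverse Wishart distribution give
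$$
\mathbb E\|\tilde\beta-\beta\|^2\le(1-n'/p)_+\|\beta\|^2+n\sigma^2 .
$$
This is $o(s^2)$ uniformly over $s\ge n\sigma/2$. So $\sigma^2+\|\hat\beta-\tilde\beta\|^2$ is uniformly consistent on that range. Use it when $\hat s>n\sigma$, and otherwise use Theorem 4.1 with $S_n=2n$. Since $\hat s/s\to1$ in probability, the combined estimator is uniformly consistent on $\mathbb R^p$. $\square$

**Remark 4.3.** When $p=O(n)$, Theorem 3.1 also needs models of size proportional to $n$. This follows from a standard argument; see Leeb (2009) for related results.

Suppose $|\hat M|\le K$ with $K\log(ep/K)=o(n)$. The residual $y-X\hat\beta$ is the standard Gaussian matrix $(X,\epsilon/\sigma)$ applied to the vector $(\beta-\hat\beta,\sigma)$. This vector lies in one of at most $(ep/K)^K$ fixed subspaces of dimension at most $K+1$. On each subspace, all singular values lie within $\sqrt{K+1}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, the training error is then uniformly consistent.

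## 5. Discussion

In the Gaussian linear model, uniform estimation of out-of-sample error after an unrestricted search is possible up to $p\sim n$ and fails beyond it. The failure needs no misspecification and no ignorance of the design law, the noise level or the rule. Two questions remain open.

- Theorem 4.1 forces the signal bound in Theorem 3.1 to satisfy $\liminf n^{-1/2}\log S_n>0$. Our construction passes through several limits and gives no useful upper bound on $S_n$. We do not know the signal strength at which estimation breaks down.
- Our rule evaluates mixtures with very many components. We do not know whether the lower bound holds for an efficiently computable rule, or for a standard one such as best subset selection.

## 6. Proof of the lemmas

**Proof of Lemma 2.1.** Let $A$ be $d\times m$. For $c,\delta>0$ and $\Sigma\succ0$, define one resampling step as follows. Draw a Poisson process $\{b_i\}$ on $\mathbb R^m$ with intensity $f/(c\delta^d)$. Let $\mathcal Sf$ be $c\delta^d$ times the sum of the densities of $N(b_i,\delta^2\Sigma)$. This is a Gaussian mixture with mean $f*N(0,\delta^2\Sigma)$.

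Condition on $(A,Y)$, and let $\varphi$ be the density of $N(0,A\Sigma A^T)$. Then
$$
(\mathcal Sf)_A(Y)=c\sum_i\varphi\big((Y-Ab_i)/\delta\big).
$$
By the Laplace functional of a Poisson process,
$$
\mathbb E e^{-\lambda(\mathcal Sf)_A(Y)}=\exp\Big(-\int\frac{1-e^{-\lambda c\varphi(w)}}{c}\,f_A(Y-\delta w)\,dw\Big).
$$
As $\delta\to0$, dominated convergence gives the limit $\exp(-\psi(\lambda)f_A(Y))$, where
$$
\psi(\lambda)=\int\frac{1-e^{-\lambda c\varphi}}{c}=\lambda-\frac{c\lambda^2}2\int\varphi^2+O(c^2\lambda^3),\qquad 0\le\psi(\lambda)\le\lambda . \tag{6.1}
$$
Note that $\int\varphi^2=(4\pi)^{-d/2}\det(A\Sigma A^T)^{-1/2}$.

Now apply $J$ steps in succession, with parameters $(c_j,\Sigma_j,\delta_j)$, and call the result $g$. Projections of Gaussian mixtures are bounded and continuous, so the same limit applies to each step, given the previous ones. Let $\delta_J\to0$ first, then $\delta_{J-1}\to0$, and so on. The Laplace transform of $g_A(Y)$ has iterated limit
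$$
\exp\big(-f_A(Y)\,\psi_1\circ\dots\circ\psi_J(\lambda)\big).
$$
Along the same limits, $\mathbb Eg=f*N(0,\sum_j\delta_j^2\Sigma_j)\to f$ in $L^1$.

Suppose first that $v$ is a finite positive combination of generators. Write $v=\sum_iv_i$ with $v_i=\frac12\bar c_i\int\varphi_i^2$ and nonrandom $\bar c_i$. Use the $i$th covariance $N$ times, with $c=\bar c_i/N$. By (6.1), each such step satisfies
$$
\frac1{\psi(\lambda)}=\frac1\lambda+\frac{v_i}N+O(N^{-2}),
$$
uniformly over $\lambda$ in bounded subsets of $(0,\infty)$, for fixed $A$. As $N\to\infty$, the composition therefore tends to $\lambda/(1+v\lambda)$.

These limits hold for almost every $(A,Y)$. By the continuity theorem for Laplace transforms and dominated convergence, the expected Lévy distance between the conditional law of $g_A(Y)$ and $F(f_A(Y),v)$ has iterated limit zero. So nonrandom parameters can make both this distance and $\|\mathbb Eg-f\|_1$ arbitrarily small. Finally, $F(t,v)$ is weakly continuous in $v$, which extends the result to all $v\in\mathcal V(A)$. $\square$

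The cone $\mathcal V(A)$ is also closed under averaging. Suppose $v_t\in\mathcal V(A)$ is a jointly measurable family, $Q$ is a probability measure, and $\int v_t\,Q(dt)<\infty$ almost surely. By the strong law and Fubini's theorem, some fixed sequence $t_1,t_2,\dots$ has empirical averages converging almost surely to this integral. Hence $\int v_t\,Q(dt)\in\mathcal V(A)$.

The next lemma is the geometric step behind Lemma 2.2. Put
$$
h(\xi)=(1+\|\xi\|^2)^{-1/2}\,1\{\|\xi\|\le1\}.
$$

**Lemma 6.1.** *Let $\xi$ be a random vector in $\mathbb R^n$, and regard $k=(1,-\xi^T)$ as a $1\times(n+1)$ matrix. Then $h(\xi)\in\mathcal V(k)$.*

*Proof.* We first claim that $f_k(0)\in\mathcal V(k)$ whenever $f\ge0$ is integrable and $f_k$ is continuous. Average the generators with $\Sigma=tt^T+\tau^2I$ against $f(t)\,dt$. This shows that $\mathcal V(k)$ contains
$$
\frac1{2\log(1/\tau)}\int_{\mathbb R}\frac{f_k(w)\,dw}{\sqrt{w^2+\tau^2\|k\|^2}}
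$$
for $0<\tau<1$. Outside any fixed neighborhood of zero, the integral stays bounded as $\tau\to0$. Inside it, the kernel has mass asymptotic to $2\log(1/\tau)$. The expression thus tends to $f_k(0)$, which proves the claim.

Let $f^*$ be continuous, nonnegative, and positive exactly on the open unit ball centered at $(\sqrt2,0,\dots,0)$. The hyperplane $\ker k$ meets this ball exactly when $\sqrt2/\|k\|<1$. So $w=f^*_k(0)$ belongs to $\mathcal V(k)$ and vanishes exactly when $\|\xi\|\le1$.

Apply Lemma 2.1 with $A=k$, $Y=0$ and $v=Nw$. Take $f$ to be $\sqrt{2\pi}$ times the standard Gaussian density, so that $f_k(0)=1/\|k\|$. As $N\to\infty$, the law $F(1/\|k\|,Nw)$ tends to the point mass at
$$
\|k\|^{-1}1\{w=0\}=h(\xi).
$$
Hence there are random Gaussian mixtures $g$, independent of $\xi$, for which $\mathbb E\min(1,|g_k(0)-h(\xi)|)$ is arbitrarily small. Some nonrandom realization does at least as well. For that realization $g_k(0)\in\mathcal V(k)$ by the claim, and $\mathcal V(k)$ is closed. $\square$

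**Proof of Lemma 2.2.** By Fubini's theorem, there is a nonrandom $p\times n$ matrix $U_0$ with $XU_0$ invertible almost surely. Let $U=\tau U_0$, fix $u\in\mathbb R^p$, and put
$$
B=(u,\ U),\qquad\xi=(XU)^{-1}Xu,\qquad Q=(\xi,\ I_n),\qquad k=(1,-\xi^T).
$$
Then $XB=XUQ$. For every positive definite $\Gamma$ of order $n+1$,
$$
\det(Q\Gamma Q^T)=\det\Gamma\cdot k\Gamma^{-1}k^T .
$$
To see this, add the row $(1,0,\dots,0)$ on top of $Q$. The resulting matrix $\tilde Q$ has determinant one, and the first column of its inverse is $k^T$. The identity is Cramer's rule for the top left entry of $(\tilde Q\Gamma\tilde Q^T)^{-1}$.

It follows that
$$
\det(XB\Gamma B^TX^T)^{-1/2}=|\det XU|^{-1}(\det\Gamma)^{-1/2}(k\Gamma^{-1}k^T)^{-1/2}.
$$
The left side belongs to $\mathcal V(X)$, as the limit of generators with $\Sigma=B\Gamma B^T+\zeta I$, $\zeta\downarrow0$. As $\Gamma$ varies, the last factor runs through all generators of $\mathcal V(k)$. Thus $|\det XU|^{-1}\mathcal V(k)\subseteq\mathcal V(X)$, and Lemma 6.1 gives
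$$
|\det XU|^{-1}\,h\big((XU)^{-1}Xu\big)\in\mathcal V(X)\quad\text{for every }u .
$$
Set $u=b-b'$ and average over $b'\sim\phi$. After a change of variables, this shows that
$$
\int h(x)\,\phi_X(Xb-\tau XU_0x)\,dx\in\mathcal V(X).
$$
As $\tau\to0$, the integral converges almost surely to $\phi_X(Xb)\int h$. $\square$

**Proof of Lemma 3.2.** Write $M=M(\beta)$, which is independent of $X$. Let $\beta_M$ denote $\beta$ with its coordinates outside $M$ set to zero. Take $\kappa<1/4$ and put $t=1-1/\gamma$. All inequalities below hold with probability tending to one.

First, $\bar\beta_M=\beta_M+\Delta$, where $\Delta$ is supported on $M$. Given $\beta$, the variable $\|\Delta\|^2$ is distributed as $\|\beta-\beta_M\|^2\chi^2_K/\chi^2_{n-K+1}$. Hence $\|\Delta\|^2\le2\kappa$ and $\|\bar\beta_M\|\le2$.

Second, rotation invariance gives $(I-P)\beta=\lambda\beta+w$, with $\lambda\sim\mathrm{Beta}(\frac{p-n}2,\frac n2)$. Here $w$ is uniformly oriented in $\beta^\perp$ and has norm $\sqrt{\lambda(1-\lambda)}\,\|\beta\|$. Hence $t/2\le\lambda\le1$ and $\|w_M\|^2\le\kappa$.

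Third, define $q$ by $\mathbb P(|N(0,1)|>q)=\kappa/\gamma$. The $K$th largest of the values $\sqrt p\,|\beta_j|$ converges in probability to $q$, so
$$
\|\beta_M\|^2\ge\kappa q^2/\gamma-o_P(1).
$$
Since $q\to\infty$ as $\kappa\to0$, a small enough $\kappa$ gives $\|\beta_M\|\ge8\sqrt\kappa/t$.

Combining the three bounds,
$$
\langle\bar\beta_M,(I-P)\beta\rangle\ \ge\ \tfrac t2\|\beta_M\|^2-3\sqrt\kappa\,\|\beta_M\|-2\kappa\ \ge\ \sqrt\kappa\,\|\beta_M\|-2\kappa\ \ge\ 6\kappa.\qquad\square
$$
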